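\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vmargin=3cm,hmargin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Noise Sensitivity of Deep Neural Networks\\ by Averaging over the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Jonasson, Steif and Zetterqvist on annealed and quenched noise sensitivity of fully connected networks with sign activations and independent Gaussian weights. Instead of following two inputs through the network, we integrate the covariance of the outputs over the noise level. Adding a layer multiplies this integral by at most $5/6$, up to an additive error $2/n$, where $n$ is the width. This inequality replaces both the growth estimates and the coupling in the original proof, and it gives an explicit bound at every depth. One further step yields the optimal depth condition, for random as well as for fixed inputs.
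\end{abstract}

\section{Introduction}

How deep must a neural net with random weights be before flipping a small fraction of the input bits makes its output unpredictable? For the simplest fully connected net, Jonasson, Steif and Zetterqvist \cite{JSZ} gave an answer in terms of noise sensitivity, a notion due to Benjamini, Kalai and Schramm \cite{BKS}. Our purpose is to reach that answer by a simpler route.

The model has a width $n$, a depth $T$ and an output function $h:\{-1,1\}^n\to\{-1,1\}$. Take independent $n\times n$ matrices $\Theta=(\theta_1,\theta_2,\ldots)$ with i.i.d.\ standard normal entries. The layers and the classifier are
\begin{equation}\label{eq:model}
F_t(x)=\sign(\theta_t x),\qquad f_{n,T}=h\circ F_T\circ\cdots\circ F_1,
\end{equation}
with the sign applied to each coordinate. The main theorem of \cite{JSZ}, numbered 3.1 both there and here, has five parts. Its core is that $f_{n,T}$ is sensitive to noise of level $\epsilon$ once $n\epsilon$ and $T/\log(1/\epsilon)$ are large. In the quenched sense, where the weights are drawn first and then held fixed, this is true for every $h$ and with no upper limit on $T$.

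\smallskip

The proof in \cite{JSZ} follows the Markov chain that counts the disagreements between two inputs, layer by layer. Chernoff bounds show that the chain climbs from about $\epsilon n$ to about $n/2$ and lingers there. Since it is eventually absorbed at $0$ or $n$, large depths require a second argument. This consists of a monotone coupling with another copy of the chain, a contraction estimate for the gap and a total variation bound. The two ranges of depth are then joined.

The two other closest works also follow this chain. Das, Gollapudi, Kumar and Panigrahy \cite{DGKP} had earlier used it to decorrelate the outputs at two fixed inputs, with an error term that grows with the depth. Jonasson \cite{J} has recently used it for networks with biases, at depths up to $e^{c\sqrt n}$. In both, $h$ is one more random neuron, so neither covers general $h$ or unlimited depth.

\smallskip

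We do not follow any trajectory. Let $J_T$ be the expected quenched covariance at depth $T$, averaged over all noise levels. We show that
\[
J_{T+1}\le \frac56\,J_T+\frac2n .
\]
The reason is that a binomial variable with a uniformly random parameter is exactly uniform, so the effect of finite width is reduced to the error in a Riemann sum. Since the covariance is monotone in the noise level, its mean at level $\epsilon$ is then at most
\[
\frac{(5/6)^T}{\epsilon}+\frac{6}{n\epsilon}.
\]
The two terms match the two hypotheses of the theorem. This bound needs no coupling, no concentration inequality and no division into ranges of depth. The parts of the theorem that it does not settle take a few lines each.

Several ingredients are borrowed. The arcsine formula for one neuron is classical (see \cite{GW}) and underlies all of \cite{DGKP,JSZ,J}. The uniform mixture of binomials goes back to Bayes \cite{B}. Fourier weights divided by their degree, which is essentially what $J_T$ sums, were used by Talagrand \cite{T}. At infinite width, covariances are treated as power series with nonnegative coefficients in \cite{DFS} and as generating functions in \cite{LT}. From \cite{JSZ} we keep the splitting of the annealed covariance into two terms, the exponential estimate near zero correlation for part (i), and the idea of the example in part (iv). The square root iteration in the proof of Theorem \ref{th:fixed} is adapted from \cite{DGKP,J}. To our knowledge, the contraction of $J_T$ is new. No result of \cite{JSZ} is assumed.

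\smallskip

The remaining sections are arranged in this way.
\begin{itemize}
\item[] {\bf Section \ref{sec:notions}:} The definitions, and the two textbook facts that we use.
\item[] {\bf Section \ref{sec:nets}:} Two lemmas on the effect of one layer, and the proof of the main theorem. As a supplement we prove its companion for fixed inputs, \cite[Theorem 3.2]{JSZ}. The depth hypothesis of that companion needs a correction, and we find the weakest one that works.
\item[] {\bf Section \ref{sec:open}:} Further questions. The separate results of \cite{JSZ} on correlated weights and on convolutional networks are not reproved here.
\end{itemize}

\section{Notions of noise sensitivity and noise stability}\label{sec:notions}

Let $\omega$ be uniform on $\{-1,1\}^n$, and obtain $\omega^\epsilon$ by flipping its bits independently with probability $\epsilon$. Let $f_n:\{-1,1\}^n\to\{-1,1\}$ be random functions, independent of $(\omega,\omega^\epsilon)$. The terminology is that of \cite{JSZ}, where QNS stands for quantitatively noise sensitive.

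\begin{definition}
Let $\epsilon_n\in(0,1/2]$. We call $\{f_n\}$ \textbf{annealed QNS at level $\{\epsilon_n\}$} if $\Cov(f_n(\omega),f_n(\omega^{\epsilon_n}))\to0$, and \textbf{quenched QNS at level $\{\epsilon_n\}$} if $\Cov(f_n(\omega),f_n(\omega^{\epsilon_n})\mid f_n)\to0$ in probability. It is annealed or quenched \textbf{noise sensitive} if the corresponding property holds at every constant level.
\end{definition}

\begin{definition}
We call $\{f_n\}$ \textbf{annealed noise stable} if $\sup_n\Pb(f_n(\omega)\ne f_n(\omega^\epsilon))\to0$ as $\epsilon\to0$. For deterministic functions the word annealed is dropped. It is \textbf{quenched noise stable} if for each $\delta>0$ there is an $\epsilon>0$ such that, for all $n$, the inequality $\Pb(f_n(\omega)\ne f_n(\omega^\epsilon)\mid f_n)<\delta$ holds with probability at least $1-\delta$.
\end{definition}

By Markov's inequality, annealed stability implies quenched stability.

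For $r\in[-1,1]$, call a pair $(\omega,\eta)$ \emph{$r$-correlated} if it has the law of $(\omega,\omega^\epsilon)$ with $r=1-2\epsilon$, and write $\Pb_r$ and $\E_r$ for this law. The \emph{overlap} of two strings is
\[
R=R(\omega,\eta)=\frac1n\sum_{i=1}^n\omega(i)\eta(i).
\]
Under $\Pb_r$ it is an average of $n$ independent signs with mean $r$.

The first fact we use concerns the Fourier expansion $f(x)=\sum_S\hat f(S)\prod_{i\in S}x(i)$ of a Boolean function. Multiplying out gives (see \cite[Chapter 2]{OD})
\begin{equation}\label{eq:fourier}
\E_r[f(\omega)f(\eta)]=\sum_{S}\hat f(S)^2r^{|S|}.
\end{equation}
The coefficients sum to $1$, and the constant term is the squared mean of $f$. In particular $f(\omega)$ and $f(\eta)$ have nonnegative covariance when $r\ge0$. The second fact is Hoeffding's inequality \cite{H}: $\Pb_r(|R-r|>u)\le2e^{-nu^2/2}$ for $u>0$.

\section{Random feed forward networks with sign activations}\label{sec:nets}

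Fix $n$ and $h$, and write $f_t=f_{n,t}$, with $f_0=h$. Almost surely no coordinate of any $\theta_tx$, $x\in\{-1,1\}^n$, is zero. Hence every $F_t$ is odd, and $f_t$ is odd or even whenever $h$ is. Put
\[
N_t(r)=\E_\Theta\E_r[f_t(\omega)f_t(\eta)],\qquad C_t(r)=N_t(r)-N_t(0),\qquad J_t=\int_0^1C_t(r)\,dr .
\]
By (\ref{eq:fourier}), $C_t(r)$ is the mean of the quenched covariance, and $N_t$ is a polynomial with nonnegative coefficients summing to $1$. So $N_t$ and $C_t$ are nondecreasing on $[0,1]$, and
\[
|N_t(r)|\le N_t(|r|)\le1,\qquad |C_t(r)|\le C_t(|r|)\le|r|\qquad(-1\le r\le 1).
\]
We use these properties without comment. Let
\[
\varphi(r)=\frac2\pi\arcsin r,
\]
and denote its $t$-fold iterate by $\varphi^{\circ t}$. On $[0,1]$ it is convex and satisfies $2r/\pi\le\varphi(r)\le r$.

The first lemma describes what happens when a layer is added at the input end.

\begin{lemma}\label{lem:layer}
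For fixed $\omega,\eta$ with overlap $R$, and $t\ge0$,
\begin{equation}\label{eq:pair}
\E_\Theta[f_{t+1}(\omega)]=\hat h(\emptyset),\qquad \E_\Theta[f_{t+1}(\omega)f_{t+1}(\eta)]=N_t(\varphi(R)).
\end{equation}
Consequently
\begin{align}
N_{t+1}(r)&=\E_r[N_t(\varphi(R))] &&(-1\le r\le1),\label{eq:rec}\\
N_{t+1}(r)&\ge N_t(\varphi(r)) &&(0\le r\le1).\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
The rows of a weight matrix are independent and symmetric, so each layer sends any fixed input to a uniform string. Applied to the last layer, this gives the first identity.

Project a row of $\theta_1$ on a plane through the origin containing $\omega$ and $\eta$. The projection has a uniform direction, and the angle between $\omega$ and $\eta$ is $\arccos R$. The row therefore gives them different signs with probability $\arccos(R)/\pi=(1-\varphi(R))/2$. Thus $(F_1(\omega),F_1(\eta))$ is $\varphi(R)$-correlated. The rest of the network is an independent copy of $f_t$, which gives the second identity. Averaging it gives (\ref{eq:rec}).

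The Taylor series of $\arcsin$ has nonnegative coefficients and converges absolutely on $[-1,1]$, so the same is true of $N_t\circ\varphi$. For (\ref{eq:lower}) it is then enough that $\E_r[R^k]\ge r^k$. This holds because $R^k$ is an average of products of $k$ signs, and after squares are cancelled each product has mean $r^j$ for some $j\le k$.
\end{proof}

By (\ref{eq:pair}), the annealed covariance for $r$-correlated inputs is
\begin{equation}\label{eq:annealed}
N_T(r)-N_0(0)=C_T(r)+V_T,\qquad\text{where } V_T=N_T(0)-N_0(0),
\end{equation}
and $V_T\ge0$ by (\ref{eq:lower}). The next lemma is the heart of the proof.

\begin{lemma}\label{lem:contract}
For all $t\ge0$ we have $J_{t+1}\le\frac56J_t+\frac2n$. Hence, for all $T\ge0$ and $0<\epsilon\le1/2$,
\begin{equation}\label{eq:main}
C_T(1-2\epsilon)\le\frac{(5/6)^T}{\epsilon}+\frac6{n\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
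Let $G=C_t\circ\varphi$. On $[0,1]$ it is nondecreasing, with $G(0)=0$ and $G(1)\le1$. Since $N_{t+1}(0)\ge N_t(0)$ by (\ref{eq:lower}), the recursion (\ref{eq:rec}) gives
\begin{equation}\label{eq:Crec}
C_{t+1}(r)\le\E_r[G(|R|)].
\end{equation}
The right side is even in $r$, so its integral over $[0,1]$ equals its average over $[-1,1]$. When $r$ is uniform on $[-1,1]$, the overlap $R$ is uniform on its $n+1$ possible values, because $\int_0^1\binom nj p^j(1-p)^{n-j}\,dp=1/(n+1)$. Therefore
\[
J_{t+1}\le\frac{2}{n+1}\sum_{0\le j<n/2}G\Big(1-\frac{2j}n\Big)\le\frac2n+\int_0^1G(r)\,dr .
\]
In the last step the term $j=0$ contributes at most $2/n$. Each other term contributes at most the integral of $G$ over the interval of length $2/n$ immediately to the right of $1-2j/n$.

Now substitute $r=\sin(\pi s/2)$ and use $\cos(\pi s/2)\le\frac\pi2(1-s)$. For $k\ge1$,
\[
\int_0^1\varphi(r)^k\,dr\le\frac{\pi^2}4\int_0^1s^k(1-s)\,ds=\frac{\pi^2}{4(k+2)}\cdot\frac1{k+1}\le\frac56\int_0^1r^k\,dr .
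\]
As $C_t$ is a nonnegative combination of the powers $r^k$ with $k\ge1$, we get $\int_0^1G\le\frac56J_t$. This proves the first claim.

Iterating from $J_0\le1$ gives $J_T\le(5/6)^T+12/n$. Finally $2\epsilon\,C_T(1-2\epsilon)\le\int_{1-2\epsilon}^1C_T\le J_T$, and (\ref{eq:main}) follows.
\end{proof}

\subsection{Sensitivity and stability of uncorrelated networks}

Now let $h=h_n$ and $T=T_n$ depend on $n$. The first theorem is \cite[Theorem 3.1]{JSZ}, without the assumption $nb_n\to\infty$ made there in (i).

\begin{theorem}[Jonasson, Steif and Zetterqvist]\label{th:main}
Suppose that $1/2\ge\epsilon_n\downarrow0$, $n\epsilon_n\to\infty$ and $K_n/\log(1/\epsilon_n)\to\infty$. The networks $\{f_{n,T_n}\}$ in (\ref{eq:model}) have the following properties.
\begin{itemize}
\item[(i)] For arbitrary $h_n$, they are annealed QNS at level $\{\epsilon_n\}$ when $K_n\le T_n\le e^{b_nn}$ with $b_n\to0$.
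\item[(ii)] For odd $h_n$, they are annealed QNS at level $\{\epsilon_n\}$ when $T_n\ge K_n$.
\item[(iii)] For arbitrary $h_n$, they are quenched QNS at level $\{\epsilon_n\}$ when $T_n\ge K_n$.
\item[(iv)] For a suitable choice of $h_n$, they are not annealed noise sensitive when $T_n$ grows fast enough.
\item[(v)] For noise stable $\{h_n\}$, they are annealed and quenched noise stable when $T_n$ is bounded.
\end{itemize}
\end{theorem}

The second theorem is the supplement on fixed inputs and plays no part in the proof of the first. Its conclusions are those of \cite[Theorem 3.2]{JSZ}. The depth hypothesis is discussed in the remark after the proofs.

\begin{theorem}\label{th:fixed}
Suppose that $T_n-\log_2\log n\to\infty$, and that either all $h_n$ are odd or $\log T_n=o(n)$. Write $f=f_{n,T_n}$.
\begin{itemize}
\item[(i)] $\Cov_\Theta(f(\omega),f(\eta))\to0$, uniformly over all pairs with $\eta\ne\pm\omega$.
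\item[(ii)] If $(\omega,\eta)$ is independent of $\Theta$ and has a law $\mathbf Q_n$ with $\mathbf Q_n(\eta=\pm\omega)\to0$, then $\Cov_{\mathbf Q_n,\Theta}(f(\omega),f(\eta))\to0$.
\item[(iii)] Let $h_n$ be odd, fix $\omega$, and let $1\le k\le n-1$. If $M_k$ counts the strings $\eta$ at Hamming distance $k$ from $\omega$ with $f(\eta)\ne f(\omega)$, then $M_k/\binom nk\to1/2$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $T_n\ge K_n$, then $(5/6)^{T_n}\le\epsilon_n^2$ for large $n$, so $C_{T_n}(1-2\epsilon_n)\to0$ by (\ref{eq:main}). The quenched covariance is nonnegative and has this mean, so Markov's inequality gives (iii). If $h_n$ is odd, then so is every $f_t$. Hence $V_{T_n}=0$, and (\ref{eq:annealed}) gives (ii).

\smallskip

For (i) it remains to show that $V_{T_n}\to0$. Fix $0<\delta\le1/3$. Convexity and $\varphi(1/2)=1/3$ show that $|\varphi(R)|\le\delta$ whenever $|R-\delta|\le\delta/2$. So (\ref{eq:rec}) and Hoeffding's inequality give $N_{t+1}(\delta)\le N_t(\delta)+2e^{-n\delta^2/8}$. Thus
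\begin{equation}\label{eq:V}
V_T\le N_T(\delta)-N_0(0)\le C_0(\delta)+2Te^{-n\delta^2/8}\le\delta+2Te^{-n\delta^2/8}.
\end{equation}
Take $T=T_n$, let $n\to\infty$, and then let $\delta\to0$.

\smallskip

For (iv), take $h_n(x)=x(1)x(2)$ for $n\ge2$. Then $N_0(r)=r^2$, and $N_t(\pm1)=1$ because $f_t$ is even. For every $r$ we have $\Pb_r(|R|=1)=(\frac{1+r}2)^n+(\frac{1-r}2)^n\ge2^{1-n}$. By (\ref{eq:rec}),
\[
\max_{[-1,1]}(1-N_{t+1})\le(1-2^{1-n})\max_{[-1,1]}(1-N_t).
\]
The annealed covariance $N_{T_n}(r)$ is therefore at least $1-(1-2^{1-n})^{T_n}$, which tends to $1$ if $T_n/2^n\to\infty$.

\smallskip

For (v), suppose that $T_n\le T$ for all $n$. Iterating (\ref{eq:lower}) gives
\[
2\,\Pb\big(f_{n,T_n}(\omega)\ne f_{n,T_n}(\omega^\epsilon)\big)=1-N_{T_n}(1-2\epsilon)\le1-N_0\big(\varphi^{\circ T}(1-2\epsilon)\big).
\]
As $\epsilon\to0$ we have $\varphi^{\circ T}(1-2\epsilon)\to1$. Noise stability of $\{h_n\}$ says precisely that $N_0(s)\to1$ as $s\to1$, uniformly in $n$. This proves annealed stability, and with it quenched stability.
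\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
We first improve the dependence on $\epsilon$ in (\ref{eq:main}). From $\varphi(1-2v)=1-\frac4\pi\arcsin\sqrt v$ we get
\begin{equation}\label{eq:sqrt}
1-2\sqrt v\le\varphi(1-2v)\le1-\sqrt v\qquad(0\le v\le1).
\end{equation}
Let $0<v\le1/2$. Under $\Pb_{1-2v}$ the variance of $R$ is at most $4v/n$. By Chebyshev's inequality, $|R|\le1-v$ except with probability at most $4/(nv)$. Also $\varphi(1-v)\le1-\sqrt{v/2}\le1-2\sqrt v/3$. Hence (\ref{eq:Crec}) gives
\[
C_{t+1}(1-2v)\le C_t\big(1-2\sqrt v/3\big)+\frac4{nv}.
\]
Given $0<\epsilon\le1/2$, apply this along $v_0=\epsilon$, $v_{j+1}=\sqrt{v_j}/3$, stopping at the first index $m$ with $v_m\ge1/36$. Until then $v_j$ at least doubles at each step, so the errors add up to at most $8/(n\epsilon)$. Since $v_j=(9\epsilon)^{2^{-j}}/9$ and $9e<36$, we have $m\le L(\epsilon):=\lceil\log_2\log(1/\epsilon)\rceil$. Bounding $C_{T-m}(1-2v_m)$ by (\ref{eq:main}), we obtain
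\begin{equation}\label{eq:sharp}
C_T(1-2\epsilon)\le36\,(5/6)^{T-L(\epsilon)}+\frac{216}n+\frac8{n\epsilon}\qquad(T\ge L(\epsilon)).
\end{equation}

If $\eta\ne\pm\omega$, then $|R|\le1-2/n$, so $|\varphi(R)|\le1-n^{-1/2}$ by (\ref{eq:sqrt}). By (\ref{eq:pair}),
\[
|\Cov_\Theta(f(\omega),f(\eta))|\le C_{T_n-1}(1-n^{-1/2})+V_{T_n-1}.
\]
The first term tends to $0$ by (\ref{eq:sharp}) with $\epsilon=1/(2\sqrt n)$. The second is zero for odd $h_n$, and tends to $0$ by (\ref{eq:V}) if $\log T_n=o(n)$. This proves (i).

The mean $\E_\Theta[f(\omega)]$ does not depend on $\omega$. So the covariance in (ii) is the $\mathbf Q_n$-average of $\Cov_\Theta(f(\omega),f(\eta))$, which is bounded by $1$ in absolute value, and (ii) follows from (i).

For (iii), let $X$ be the average of $f$ over the $\binom nk\ge n$ strings at distance $k$ from $\omega$. Two independent uniform choices among them are equal or opposite with probability at most $2/n$. As $\hat h_n(\emptyset)=0$, part (ii) gives $\E_\Theta[X^2]\to0$. It remains to note that $M_k/\binom nk=(1-f(\omega)X)/2$.
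\end{proof}

\noindent{\bf Remark.} Using (\ref{eq:sharp}) in place of (\ref{eq:main}) shows that Theorem \ref{th:main} holds under the weaker condition $K_n-\log_2\log(1/\epsilon_n)\to\infty$. Neither this condition nor the lower bound on the depth in Theorem \ref{th:fixed} can be relaxed.

Indeed, take $h_n(x)=x(1)$, so that $N_0(r)=r$. By (\ref{eq:lower}), both the annealed covariance and the mean quenched covariance at level $\epsilon$ are at least $\varphi^{\circ T}(1-2\epsilon)$. By (\ref{eq:pair}), the same bound with $\epsilon=1/n$ holds for the covariance at two fixed inputs differing in one bit. From (\ref{eq:sqrt}) we get $\varphi^{\circ t}(1-2\epsilon)\ge1-2\epsilon^{2^{-t}}$, which is at least $1-2/e$ when $\epsilon<1/e$ and $t=L(\epsilon)-1$. So for any integer $c\ge0$, all these covariances are at least $(2/\pi)^{c+1}(1-2/e)$ as long as $T\le L(\epsilon)+c$.

In the arXiv version of \cite[Theorem 3.2]{JSZ}, the only lower bound on the depth is $T_n\ge K_n$, where $\epsilon_n$ may tend to $0$ arbitrarily slowly. This allows $\epsilon_n=1/\log\log n$ and $T_n=K_n=\lfloor\frac12\log_2\log n\rfloor$ for large $n$, and then the example contradicts the conclusion. That is why our hypothesis for fixed inputs is different. Theorem \ref{th:main} is not affected.

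\section{Open problems and research directions}\label{sec:open}

The proofs of Lemmas \ref{lem:layer} and \ref{lem:contract} involve only the width of the input to the layer being added. For widths $n_0,n_1,\ldots,n_T$, listed from the input, they therefore bound the integrated covariance by
\[
(5/6)^T+2\sum_{t=0}^{T-1}\frac{(5/6)^t}{n_t}.
\]
So quenched noise sensitivity holds whenever $T\to\infty$ and $n_t\to\infty$ for each fixed $t$, however unequal the widths are. This bears on a question in \cite[Section 5]{JSZ}. The following questions are not settled by our argument.

\begin{itemize}
\item With the correlated weights of \cite{JSZ}, the output bits of a layer are dependent, and the derivation of (\ref{eq:rec}) breaks down. Is there another average of the covariance that contracts?
\item For $h_n(x)=x(1)x(2)$, annealed sensitivity holds at all sufficiently large subexponential depths and fails when $T_n/2^n\to\infty$. At what exponential rate does the change take place?
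\end{itemize}

\end{document}
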